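# Exact graph reductions of square-root size for hypergraph cuts with edge-dependent vertex weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a graph must be to reproduce the cuts of a hyperedge with edge-dependent vertex weights (EDVWs) and a concave splitting function. For a hyperedge with $n$ vertices and $q$ distinct nontrivial subset sums, the reduction of Zhu and Segarra uses up to $q$ auxiliary vertices and $2nq$ edges. We give an exact reduction with $n^{O(1)}\sqrt{\rho q}$ auxiliary vertices and $q+n^{O(1)}\sqrt{\rho q}$ edges, where $\rho\le q$ counts the subset sums at the resolution of the smallest weight. We also prove that the term $q$ is necessary for every choice of weights and that the exponents in $\sqrt{\rho q}$ are optimal. For generic weights with subexponential ratios, the number of auxiliary vertices falls from about $2^n$ to $2^{n/2+o(n)}$, and the number of edges from about $2n2^n$ to $(1+o(1))2^n$. Both bounds are tight.

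## 1 Introduction

A common way to solve a hypergraph minimum $s$-$t$ cut problem is to replace each hyperedge by a small directed graph, called a gadget, and then compute a maximum flow. The running time depends on how many auxiliary vertices and edges the gadgets contain. Lawler (1973) gave a gadget for the all-or-nothing penalty. Penalties that are concave in the number of vertices on one side of the cut were treated by Kohli et al. (2009) and Veldt et al. (2022).

EDVWs allow the members of a hyperedge to count unequally (Chitra and Raphael 2019). Zhu and Segarra (2022a, Theorem 3.4) proved that every splitting function that is concave in the total weight on one side has a gadget. Their construction spends one auxiliary vertex and $2n$ edges on each of the $q\le 2^n-2$ subset sums. For symmetric penalties they save about half of the edges. The same reduction underlies their later work on spectral clustering (Zhu and Segarra 2022b), and we know of no earlier general bound that improves on it by more than a constant factor.

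**Contributions.** We show that different subset sums can share auxiliary vertices. The saving is governed by the number $\rho$ of cells that the subset sums occupy in a grid whose spacing is the smallest weight. Table 1 lists the main bounds. The lower bounds apply to arbitrary gadgets.

*Table 1. Size of exact gadgets for worst-case concave EDVWs-based splitting functions. In the last row, $\varepsilon>0$ is any constant.*

| Result | Auxiliary vertices | Edges |
|---|---|---|
| Upper bound of Zhu and Segarra (2022a) | $q$ | $2nq$ |
| Upper bound, Theorem 3.4 | $n^{O(1)}\sqrt{\rho q}$ | $q+n^{O(1)}\sqrt{\rho q}$ |
| Lower bound for all weights, Theorem 4.1 | $\sqrt q-n$ | $q$ |
| Lower bound for suitable weights, Theorem 4.4 | $\Omega(\rho^{-\varepsilon}\sqrt{\rho q/n})$ | |

We also show that a concave function with $r$ breakpoints needs only $n^{O(1)}\sqrt{\rho r}$ auxiliary vertices. This yields $(1+\epsilon)$-approximate gadgets with $n^{O(1)}\sqrt\rho\,\epsilon^{-1/4}$ auxiliary vertices, and the exponent $1/4$ is optimal.

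The results are asymptotic, and we do not optimize the power of $n$. The new exact reduction is the smaller one once $q/\rho$ exceeds a fixed power of $n$. A condition of this kind is unavoidable: when $\rho=\Theta(q)$, there are instances that need $q^{1-\varepsilon}$ auxiliary vertices although $n=O(\log q)$.

**Paper outline.** Section 2 fixes notation and discusses earlier work. Section 3 constructs the reduction, and Section 4 proves the lower bounds. Section 5 treats approximate reductions. Section 6 lists open questions.

## 2 Preliminaries and related work

### 2.1 Hypergraph cuts with EDVWs

The cut function of a hypergraph is a sum of splitting functions, one for each hyperedge, and gadgets for different hyperedges can be superimposed. We therefore fix one hyperedge $e=\{1,\dots,n\}$, with $n\ge2$ and weights $\gamma_1,\dots,\gamma_n>0$.

We identify subsets of $e$ with vectors $x\in\{0,1\}^n$, and write $\gamma(x)=\sum_i\gamma_ix_i$ and $\Gamma=\gamma(\mathbf 1)$. The smallest and largest weights are $\gamma_{\min}$ and $\gamma_{\max}$. We use $t_+=\max\{t,0\}$, and $[\,\cdot\,]$ denotes the indicator of a condition.

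A *splitting function* is a map $w:\{0,1\}^n\to\mathbb R_{\ge0}$ with $w(\mathbf 0)=w(\mathbf 1)=0$.

**Definition 1 (Concave EDVWs-based splitting function).** Such a function has the form $w(x)=g(\gamma(x))$, where $g:[0,\Gamma]\to\mathbb R_{\ge0}$ is concave and $g(0)=g(\Gamma)=0$. We set
$$Q=\{\gamma(x):x\ne\mathbf 0,\mathbf 1\},\qquad q=|Q|,\qquad \rho=\big|\{\lfloor t/\gamma_{\min}\rfloor:t\in Q\}\big|.$$

The set $Q$ is called $\mathcal Q_a$ by Zhu and Segarra. Since $Q\subseteq[\gamma_{\min},\Gamma-\gamma_{\min}]$, we have
$$\rho\le q\qquad\text{and}\qquad\rho\le\Gamma/\gamma_{\min}\le n\gamma_{\max}/\gamma_{\min}.\tag{1}$$

### 2.2 Graph reducibility

**Definition 2 (Gadget; Veldt et al. 2022).** A gadget for $w$ is a directed graph with nonnegative edge weights, on $e$ and some auxiliary vertices, such that
$$w(S)=\min_{T:\,T\cap e=S}\operatorname{cut}(T)\qquad\text{for all }S\subseteq e.$$
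Here $\operatorname{cut}(T)$ is the total weight of the edges leaving $T$.

It is convenient to describe gadgets by polynomials. All variables in these polynomials are Boolean, so we replace any square $v^2$ by $v$. A *supermodular quadratic* is a polynomial of degree at most two whose quadratic monomials have nonnegative coefficients. Such a polynomial satisfies
$$P(v)+P(v')\le P(v\wedge v')+P(v\vee v').\tag{2}$$

A *representation* of a function $f$ is a supermodular quadratic $P$ with $f(x)=\max_yP(x,y)$. The entries of $y$ are its auxiliary variables. Representations can be multiplied by nonnegative numbers and added, using disjoint auxiliary variables. Affine functions need no auxiliary variables.

The next lemma combines the standard correspondence between quadratics and cuts (see Kolmogorov and Zabih 2004) with Lawler's construction.

**Lemma 2.1.** *Let $w$ be a splitting function.*

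*(i) A gadget for $w$ with $m$ auxiliary vertices gives a representation of $-w$ with $m$ auxiliary variables.*

*(ii) A representation of $-w$ with $m$ auxiliary variables and $E$ quadratic monomials gives a gadget for $w$ with $m+2$ auxiliary vertices and at most $E+2m+4n+1$ edges.*

*Proof.* (i) Replace any infinite weights by sufficiently large finite ones. An edge $u\to v$ of weight $c$ contributes $-cu+cuv$ to the negated cut function.

(ii) Let $P$ be the representation. Take one vertex for each variable, a source $e'$ and a sink $e''$. In $-P$, write each term $-cuv$ as $cu(1-v)-cu$, and create an edge $u\to v$ of weight $c$. Then collect the linear terms. For $c>0$, a term $cu$ becomes an edge $u\to e''$, and a term $-cu=c(1-u)-c$ becomes an edge $e'\to u$, in both cases of weight $c$.

This graph has at most $E+m+n$ edges, and its $e'$-$e''$ cut function is $-P+\kappa$ for some constant $\kappa$. Since $\min w=0$, the maximum flow value is $\kappa$.

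Choose a maximum flow with as few edges as possible that are neither empty nor saturated. These edges contain no undirected cycle, because pushing flow around such a cycle would reduce their number. Hence the residual graph has at most $m+n+1$ more edges than the original graph. Its $e'$-$e''$ cut function is exactly $-P$.

To the residual graph add edges $i\to e'$ and $e''\to i$, of weight greater than $\max w$, for every $i\in e$. Treat $e'$ and $e''$ as auxiliary vertices. If $\emptyset\ne S\ne e$, a set $T$ with $T\cap e=S$ cuts none of the new edges exactly when $e'\in T$ and $e''\notin T$. The minimum cut is therefore $w(S)$. For $S=\emptyset$ and $S=e$, the minimum cut is zero. ∎

### 2.3 The size of quadratic representations

Anthony et al. (2017) showed that $O(2^{n/2})$ auxiliary variables suffice to express any function of $n$ bits through a quadratic with *arbitrary signs*, and that this is optimal. We borrow the idea of storing function values on products of pairs of auxiliary variables. Their quadratics do not give graph cuts in general. Indeed, even some submodular functions have no graph representation (Živný et al. 2009).

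To meet the sign constraint we adapt two ideas from circuit complexity. Berkowitz (1982) replaced negated inputs by monotone threshold functions on a slice of the cube. Goldschlager et al. (1982) simulated circuits by flow networks with geometrically scaled capacities.

Our lower bounds start from dimension counting, as used for terminal cuts by Khan et al. (2012) and Krauthgamer and Rika (2013). They also use the lattice structure of optimal solutions (Topkis 1978). Ramalingam et al. (2017) viewed auxiliary variables as monotone Boolean functions and removed redundant ones by substitution, and Lemma 4.3 builds on this.

We need one fact about formulas. Our formulas consist of two-input AND gates and negations, and only AND gates count towards depth.

> Every threshold function $[\sum_i c_ix_i\ge c_0]$ with real coefficients has a formula of depth $O(\log n)$, with an absolute implied constant.

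This standard fact holds because the coefficients can be taken to be integers of $O(n\log n)$ bits (Muroga et al. 1961), and $n$ such integers can be added and compared in depth $O(\log n)$ (Wegener 1987, Chapter 3).

Call a Boolean function *elementary* if it is an OR of at most $n$ ANDs, each of at most three threshold functions or their negations. We fix an integer $\delta=O(\log n)$ such that every elementary function has a formula of depth between $1$ and $\delta$.

## 3 Graph reducibility with shared auxiliary vertices

Throughout this section we rescale the weights, and the argument of $g$, so that $\gamma_{\min}=1$. This changes neither $q$ nor $\rho$.

Write $\|P\|$ for the sum of the absolute values of all coefficients of a polynomial $P$. It bounds both $|P|$ and the difference between any two values of $P$.

The construction divides the range of $\gamma$ into short intervals. On each interval, we first express the function by a small polynomial that may have negative coefficients. We then remove the negative coefficients, assuming that the complements $1-x_i$ are available as extra inputs. Finally, the curvature of $g$ on the interval is used to supply these complements. This last step requires the polynomial to have small norm, which is why the intervals must be short.

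### 3.1 Removing the sign constraint

**Definition 3 (Scheme).** A scheme for $f:\{0,1\}^n\to\mathbb R$ consists of elementary functions $\phi_1,\dots,\phi_M$ and a polynomial $R(p_1,\dots,p_M,z)$ of degree at most two such that
$$f(x)=\max_zR(\phi_1(x),\dots,\phi_M(x),z).$$
The coefficients of $R$ may have any sign, but no monomial may contain two entries of $z$.

In the following, a barred symbol such as $\bar u_i$ is a separate variable. It is not constrained to equal $1-u_i$.

**Lemma 3.1.** *Suppose $f$ has a scheme whose polynomial $R$ has $V$ variables and $E$ quadratic monomials. Then there is a supermodular quadratic $P(u,\bar u,y)$ such that*
$$f(x)=\max_yP(x,\mathbf 1-x,y).\tag{3}$$
*It has at most $2^{\delta+1}V$ variables $y$ and at most $E+5\cdot2^\delta V$ quadratic monomials, and $\|P\|\le5\cdot34^\delta\|R\|$.*

*Proof.* Introduce a variable $\bar p_j$ for each $p_j$. Every negative quadratic monomial of $R$ has the form $-cp_jv$ with $c>0$. Replace it by $c\bar p_jv-cv$. The result $R'$ is a supermodular quadratic with $\|R'\|\le2\|R\|$, and it equals $R$ when $\bar p=\mathbf 1-p$.

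Let $\mu_j$ be the sum of the absolute coefficients of the monomials of $R'$ that contain $p_j$ or $\bar p_j$. Then $\sum_j\mu_j\le4\|R\|$.

Take a separate formula of depth between $1$ and $\delta$ for each $\phi_j$. Every wire carries a pair of variables, intended to hold its value and the complement of its value. The input $x_i$ carries $(u_i,\bar u_i)$, a negation swaps the pair, and each AND gate has a new output pair. Identify the output pair of formula $j$ with $(p_j,\bar p_j)$.

For a gate with input pairs $(a,\bar a)$ and $(b,\bar b)$ and output pair $(v,\bar v)$, define
$$T=v(2a+2b-3)+\bar v(2\bar a+2\bar b-1)+2\bar ab-2\bar a-1.$$
This is a supermodular quadratic with at most five quadratic monomials and $\|T\|\le17$. When $\bar a=1-a$ and $\bar b=1-b$,
$$T=\begin{cases}v-\bar v-1,&a+b=2,\\ \bar v-v-1,&a+b=1,\\ 3(\bar v-v-1),&a+b=0.\end{cases}$$
In that case $T=0$ for the correct output $(ab,1-ab)$, and $T\le-1$ for every other output.

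Let $P$ be $R'$ plus all the gate polynomials, where a gate of formula $j$ with $k$ gates above it is multiplied by $17^k\mu_j$.

Set $(u,\bar u)=(x,\mathbf 1-x)$ and start from any assignment of the other variables. Correct the gates one at a time, from the leaves to the roots. Correcting a wrong output pair raises the term of that gate by at least $17^k\mu_j$. Elsewhere, the pair occurs only in the term of the parent gate or, if $k=0$, in $R'$. Those occurrences change by at most $17^k\mu_j$. Thus no correction decreases $P$.

The maximum is therefore attained with all gates correct. The gate terms then vanish, and (3) follows.

Each formula has fewer than $2^\delta$ gates, which gives the two size bounds. At most $2^k$ gates of a formula have exactly $k$ gates above them, so
$$\|P\|\le2\|R\|+4\|R\|\sum_{k=0}^{\delta-1}2^k17^{k+1}\le5\cdot34^\delta\|R\|.\qquad∎$$

### 3.2 Reduction on a short interval

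Fix an interval $I\subset(0,\Gamma)$ of length at most $1/4$. Consider a function
$$F(t)=\sum_ba_b(t-b)_+,\qquad a_b>0,\qquad\sum_ba_b=1,\tag{4}$$
with finitely many breakpoints $b$, all in $I$. Put $\beta=\sum_ba_bb\in I$.

The function $F$ is nondecreasing and $1$-Lipschitz. By convexity, $F(t)\ge(t-\beta)_+$ everywhere, and equality holds outside $I$. Define the *local part*
$$f(x)=[\gamma(x)\in I]\left(F(\gamma(x))-\frac{\gamma(x)-\beta}{2}\right).\tag{5}$$

**Lemma 3.2.** *Suppose the local part satisfies (3) for a supermodular quadratic $P$ with $m$ variables $y$, with $E$ quadratic monomials, and with $\|P\|\le1/(8n)$. Then $\Phi(x)=F(\gamma(x))$ has a representation with $m+3n+2$ auxiliary variables and at most $E+2n^2+3n$ quadratic monomials.*

*Proof.* We first represent a lower bound on $\Phi$ that is exact on $I$, and then correct it outside $I$.

*Step 1.* Write $s=\gamma(x)-\beta$ and define
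$$A(x,u,\bar u)=\frac1{2n}\sum_{i=1}^n\Big(u_i\big(s+x_i-\tfrac12\big)+\bar u_i\big(s-x_i+\tfrac12\big)\Big)-\frac14.$$
The coefficient of $\bar u_ix_i$ is $(\gamma_i-1)/(2n)\ge0$, and the other quadratic coefficients are also nonnegative. Thus $A$ is a supermodular quadratic.

The expressions multiplying $u_i$ and $\bar u_i$ are $s+\frac12$ and $s-\frac12$, in some order. Hence
$$\max_{u,\bar u}A=\frac{(s+\frac12)_++(s-\frac12)_+}{2}-\frac14=s_+-\frac12\min\{|s|,\tfrac12\}.\tag{6}$$

Let
$$G(x)=\max_{u,\bar u,y}\big(A(x,u,\bar u)+P(u,\bar u,y)\big).$$

Suppose that $|s|\le1/4$. Then $(u,\bar u)=(x,\mathbf 1-x)$ maximizes $A$, and every other choice lowers $A$ by at least $1/(8n)\ge\|P\|$. This choice is therefore also optimal for $G$. By (3) and (6),
$$G(x)=s/2+f(x).$$
This equals $\Phi(x)$ when $\gamma(x)\in I$. Otherwise it equals $s/2\le s_+\le\Phi(x)$.

Suppose instead that $|s|>1/4$. Then (6) gives
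$$G(x)\le s_+-\tfrac18+\|P\|\le\Phi(x).$$
So $G\le\Phi$ everywhere, with equality whenever $\gamma(x)\in I$.

*Step 2.* Put $d_0=\Phi(\mathbf 0)-G(\mathbf 0)\ge0$ and $d_1=\Phi(\mathbf 1)-G(\mathbf 1)\ge0$, and let
$$G'(x)=G(x)+d_0[x=\mathbf 0]+d_1[x=\mathbf 1].$$
The two indicators have the representations
$$[x=\mathbf 0]=\max_{z_0}\,(1-z_0)\Big(1-\sum_ix_i\Big),\qquad[x=\mathbf 1]=\max_{z_1}\,z_1\Big(\sum_ix_i-n+1\Big).$$
We still have $G'\le\Phi$, and equality now also holds at $\mathbf 0$ and $\mathbf 1$. We claim that
$$\Phi(x)=\max_{x'\in\{0,1\}^n}\Big(G'(x')-\sum_i\gamma_ix_i'(1-x_i)\Big).\tag{7}$$

Since $F$ is nondecreasing and $1$-Lipschitz,
$$G'(x')\le\Phi(x')\le\Phi(x\vee x')\le\Phi(x)+\sum_i\gamma_ix_i'(1-x_i).$$
The right side of (7) is therefore at most $\Phi(x)$. This value is attained in each of the three possible cases:

- If $\gamma(x)\in I$, take $x'=x$.
- If $\gamma(x)$ lies to the left of $I$, take $x'=\mathbf 0$. The value is $0=\Phi(x)$.
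- If $\gamma(x)$ lies to the right of $I$, take $x'=\mathbf 1$. The value is $(\Gamma-\beta)-(\Gamma-\gamma(x))=\Phi(x)$.

The new quadratic monomials $\gamma_ix_i'x_i$ have positive coefficients, so (7) is a representation. Its auxiliary variables are $x',u,\bar u,y,z_0,z_1$. Beyond those of $P$, it has at most $2n^2$ quadratic monomials from $A$, $2n$ from the indicators and $n$ from (7). ∎

### 3.3 Schemes of square-root size

We give two schemes for the local part. The first uses one product for each subset sum. The second has a size that depends on the number of breakpoints.

**Lemma 3.3.** *In the setting of (4) and (5), let $I=[\alpha,\alpha+\omega)$, where $\alpha$ is an integer multiple of $\omega$.*

*(i) If $K=|Q\cap I|\ge1$, then $f$ has a scheme with $O(n\sqrt K)$ variables and at most $K+O(n\sqrt K)$ quadratic monomials.*

*(ii) If $F$ has $r$ breakpoints, then $f$ has a scheme with $O(n\sqrt r)$ variables and $O(nr)$ quadratic monomials.*

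*In both cases $\|R\|\le5n\omega$.*

*Proof.* For an interval $J\subseteq I$ and a number $c\in I$, put
$$\sigma_J(x)=[\gamma(x)\in J],\qquad L_{J,c}(x)=\sigma_J(x)\,(\gamma(x)-c).$$
We first express $L_{J,c}$ with small coefficients. Let $\eta_i\in[0,\omega)$ be the remainder of $\gamma_i$ modulo $\omega$, and let $\eta(x)=\sum_i\eta_ix_i$. If $\gamma(x)\in I$, then $\gamma(x)-\alpha$ is the remainder of $\eta(x)$ modulo $\omega$. Hence
$$L_{J,c}=(\alpha-c)\,\sigma_J+\sum_{i=1}^n\eta_i\,(\sigma_Jx_i)-\omega\sum_{l=1}^{n-1}\big(\sigma_J\cdot[\eta(x)\ge l\omega]\big).\tag{8}$$
This is a linear combination of $2n$ elementary functions that do not depend on $c$. Each coefficient has absolute value at most $\omega$. In the schemes below, $L_{J,c}$ always stands for this linear form, whose norm is at most $2n\omega$.

We also put $\lambda_J=\sum_{b\in J}a_b$, and choose $\beta_J\in J$ with $\lambda_J\beta_J=\sum_{b\in J}a_bb$. Then
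$$\sum_{b\in J}a_b(t-b)_+=\lambda_J(t-\beta_J)_+\qquad\text{for }t\notin J.\tag{9}$$

(i) Let $D=\lceil\sqrt K\rceil$. Cut $I$ into $D$ equal parts, and make a further cut after every $D$ points of $Q\cap I$. This partitions $I$ into at most $2D$ intervals $J$. Each has length at most $\omega/D$ and contains at most $D$ points of $Q$.

For $t\in Q\cap I$, let $J(t)$ be the part containing $t$, and define
$$c_t=F(t)-\sum_J\lambda_J(t-\beta_J)_+.$$
By (9), only $J(t)$ contributes to this difference. For that part, both sides of (9) lie between $0$ and $\lambda_{J(t)}\omega/D$. Therefore
$$\sum_{t\in Q\cap I}|c_t|\le\sum_JD\cdot\frac{\lambda_J\omega}{D}=\omega.\tag{10}$$

Next we identify each $t$ within its part by hashing. For real $\theta$, let
$$H_\theta(t)=\lfloor8D\{\theta t\}\rfloor\in\{0,\dots,8D-1\},$$
where $\{\cdot\}$ is the fractional part. If $H_\theta(t)=H_\theta(t')$, then $\theta(t-t')$ is within $1/(8D)$ of an integer. For $t\ne t'$ and $\theta$ uniform in $[0,\Theta]$, the probability of this tends to $1/(4D)$ as $\Theta\to\infty$. Fix $\Theta$ so large that it is at most $1/(2D)$ for all distinct $t,t'\in Q\cap I$.

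A given $t$ then collides with another point of $Q\cap J(t)$ with probability at most $1/2$. Draw $n$ values of $\theta$ independently. Since $K2^{-n}<1$, there is an outcome in which every $t$ avoids such a collision for at least one of the drawn values. Call that value $\theta(t)$.

For each of these $n$ values of $\theta$ and each $0\le j<8D$, put $h_{\theta,j}(x)=[H_\theta(\gamma(x))=j]$. These $8nD$ functions are elementary, because
$$h_{\theta,j}(x)=\bigvee_{l=0}^{n-1}\Big[\,l+\frac j{8D}\le\sum_i\{\theta\gamma_i\}x_i<l+\frac{j+1}{8D}\,\Big].$$
Let $h_t$ be the function with $\theta=\theta(t)$ and $j=H_{\theta(t)}(t)$. Since $I\subset(0,\Gamma)$, every value $\gamma(x)\in I$ belongs to $Q$. It follows that $\sigma_{J(t)}(x)h_t(x)=[\gamma(x)=t]$, and so
$$f=\max_z\Big(-\frac12L_{I,\beta}+\sum_J\lambda_Jz_JL_{I,\beta_J}+\sum_{t\in Q\cap I}c_t\,\sigma_{J(t)}h_t\Big).$$
This scheme has $O(nD)$ variables and at most $K+4nD$ quadratic monomials. By (10), its norm is at most $n\omega+2n\omega+\omega\le5n\omega$.

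(ii) Let $D=\lceil\sqrt r\rceil$. Partition $I$ into at most $D$ intervals $J$, each containing at most $D$ breakpoints. List the breakpoints in $J$ as $b_{J,1},\dots,b_{J,D}$, with coefficients $a_{J,1},\dots,a_{J,D}$, padding with zero coefficients where necessary. Let $J^+$ be the part of $I$ to the right of $J$. Then
$$f=\max_z\Big(-\frac12L_{I,\beta}+\sum_J\lambda_JL_{J^+,\beta_J}+\sum_{j=1}^Dz_j\sum_Ja_{J,j}L_{J,b_{J,j}}\Big).$$
To check this, note that all terms vanish when $\gamma(x)\notin I$. When $\gamma(x)$ lies in a part $J_0$, the first sum accounts for the breakpoints to the left of $J_0$, by (9). Maximizing over $z_j$ gives the term of the $j$th breakpoint in $J_0$. The breakpoints to the right of $J_0$ contribute nothing.

This scheme has $O(nD)$ variables and at most $2nD^2$ quadratic monomials. Its norm is at most $n\omega+2n\omega+2n\omega$. ∎

### 3.4 The reduction theorem

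**Theorem 3.4.** *There is an absolute constant $C$ such that the following hold for every concave EDVWs-based splitting function $w(x)=g(\gamma(x))$.*

*(i) The function $w$ has a gadget with at most $n^C\sqrt{\rho q}$ auxiliary vertices and at most $q+n^C\sqrt{\rho q}$ edges.*

*(ii) If $g$ is continuous and piecewise linear with $r\ge1$ breakpoints, then $w$ has a gadget with at most $n^C\sqrt{\rho r}$ auxiliary vertices and at most $O(nr)+n^C\sqrt{\rho r}$ edges.*

*Proof.* The linear interpolant of $g$ on $Q\cup\{0,\Gamma\}$ is concave. Let $c$ be its initial slope, and let $a_b\ge0$ be the drop in its slope at $b\in Q$. Then
$$-w(x)=-c\,\gamma(x)+\sum_{b\in Q}a_b(\gamma(x)-b)_+.\tag{11}$$
This is the usual decomposition into threshold potentials (Stobbe and Krause 2010).

Set
$$N=200n^234^\delta=n^{O(1)},\qquad\omega=1/N.$$
At most $N\rho$ intervals of the form $I=[j\omega,(j+1)\omega)$ meet $Q$. Each of them lies in $(0,\Gamma)$, because $Q\subseteq[1,\Gamma-1]$. Group the sum in (11) according to these intervals. Every nonzero group is a positive multiple of a function of the form (4).

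(i) Let $K_I=|Q\cap I|$. For each nonzero group, apply Lemma 3.3(i) and then Lemma 3.1. The resulting polynomial satisfies
$$\|P\|\le5\cdot34^\delta\cdot5n\omega=\frac1{8n}.$$
Lemma 3.2 therefore applies. It represents the group with $n^{O(1)}\sqrt{K_I}$ auxiliary variables and at most $K_I+n^{O(1)}\sqrt{K_I}$ quadratic monomials.

Add these representations and the affine term in (11). We have $\sum_IK_I=q$, and the Cauchy–Schwarz inequality gives
$$\sum_I\sqrt{K_I}\le\sqrt{N\rho q}.$$
Lemma 2.1(ii) now gives the gadget. Constant factors are absorbed into $n^C$, since $n\ge2$.

(ii) If $a_b>0$, then $g$ has a breakpoint strictly between the two neighbors of $b$ in $Q\cup\{0,\Gamma\}$. Each breakpoint accounts for at most two such $b$. The numbers $r_I$ of nonzero terms in the groups thus satisfy $\sum_Ir_I\le2r$. Repeat the argument with Lemma 3.3(ii), using $\sum_I\sqrt{r_I}\le\sqrt{2N\rho r}$. ∎

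## 4 Optimality of the reduction

### 4.1 A bound for every choice of weights

The first lower bound is a form of the standard dimension argument.

**Theorem 4.1.** *For every choice of weights, there is a concave EDVWs-based splitting function for which every gadget has at least $q$ edges and at least $\sqrt q-n$ auxiliary vertices.*

*Proof.* Perturb the values $t(\Gamma-t)$, for $t\in Q$, so that they become linearly independent over the rationals. If the perturbation is small enough, linear interpolation with $g(0)=g(\Gamma)=0$ gives a nonnegative concave function $g$.

In any gadget, each value $g(t)$ is a sum of finite edge weights. The rational span of these weights therefore has dimension at least $q$, so there are at least $q$ edges. This remains true after parallel edges are merged. A gadget with $m$ auxiliary vertices thus satisfies $(n+m)^2\ge q$. ∎

Combining Theorems 3.4 and 4.1 with (1) gives the following.

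**Corollary 4.2.** *Suppose that the weights have distinct subset sums, and consider the worst case over concave $g$ as $n\to\infty$.*

*(i) If $\gamma_{\max}/\gamma_{\min}\le c^n$ for a constant $c<2$, the minimum number of edges in a gadget is $(1+o(1))2^n$.*

*(ii) If $\gamma_{\max}/\gamma_{\min}=2^{o(n)}$, the minimum number of auxiliary vertices is $2^{n/2+o(n)}$, and a single gadget meets both bounds.*

For example, independent uniform weights in $(0,1)$ have distinct subset sums and ratio at most $n^2$ with probability at least $1-1/n$.

### 4.2 The dependence on $\rho$

Dimension counting alone cannot give more than order $\sqrt q$ auxiliary vertices. To go further, we show that regions where a function is affine limit the sharing of auxiliary variables. Write $m(f)$ for the least number of auxiliary variables in a representation of $f$.

**Lemma 4.3.** *Suppose that $f(a,x)$ has a representation, where $a$ and $x$ are Boolean vectors. Let $a_0\le a_1\le\dots\le a_{2B-2}$, and put $f_c(x)=f(a_c,x)$. If $f_c$ is affine for every odd $c$, then*
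$$\sum_{c\ \mathrm{even}}m(f_c)\le2m(f).$$

*Proof.* Let $P$ represent $f$ with $m(f)$ auxiliary variables. For an input $v=(a,x)$, let $\mathcal Y(v)$ be the set of maximizers of $P(v,\cdot)$. Inequality (2) implies the following.

> (∗) If $f(v)+f(v')=f(v\wedge v')+f(v\vee v')$, $y\in\mathcal Y(v)$ and $y'\in\mathcal Y(v')$, then $y\wedge y'\in\mathcal Y(v\wedge v')$ and $y\vee y'\in\mathcal Y(v\vee v')$.

The equality in (∗) holds whenever $v\le v'$. Hence $\mathcal Y(v)$ has a least element $y^-(v)$ and a greatest element $y^+(v)$, and both are nondecreasing in $v$. Define
$$Y_c(x)=y^+(a_c,\mathbf 0)\vee y^-(a_c,x).$$
By (∗), $Y_c(x)\in\mathcal Y(a_c,x)$. Moreover, $Y_c(x)$ is nondecreasing in both $c$ and $x$.

*Claim: for odd $c$, every coordinate of $Y_c$ is a constant or a single variable $x_i$.*

Since $f_c$ is affine, (∗) applies to all pairs $(a_c,x)$ and $(a_c,x')$. It gives
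$$y^-(a_c,x\vee x')\le y^-(a_c,x)\vee y^-(a_c,x'),$$
and monotonicity gives the reverse inequality. Thus $Y_c(x\vee x')=Y_c(x)\vee Y_c(x')$.

If $x$ and $x'$ are distinct unit vectors, (∗) also gives $Y_c(x)\wedge Y_c(x')\in\mathcal Y(a_c,\mathbf 0)$. Hence
$$Y_c(x)\wedge Y_c(x')\le y^+(a_c,\mathbf 0)=Y_c(\mathbf 0).$$
A coordinate that equals $1$ at $\mathbf 0$ is constant, by monotonicity. A coordinate that equals $0$ at $\mathbf 0$ equals $1$ on at most one unit vector. Since it preserves joins, it is either identically zero or a single variable. This proves the claim.

Put $Y_{-1}=\mathbf 0$ and $Y_{2B-1}=\mathbf 1$, and fix one coordinate. Along the odd indices, this coordinate gives a nondecreasing sequence of functions, each equal to $0$, to some $x_i$, or to $1$. Distinct variables are incomparable, so the sequence changes at most twice.

For even $c$ we have $Y_{c-1}\le Y_c\le Y_{c+1}$. For all but at most two even values of $c$, the chosen coordinate of $Y_c$ is therefore a constant or a single variable.

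For each even $c$, substitute all such coordinates of $Y_c$ into $P(a_c,x,y)$. The result is still a supermodular quadratic. It still represents $f_c$, because the substitution only restricts the choices of $y$ and retains the maximizer $Y_c(x)$. Each auxiliary variable survives in at most two of these representations, which proves the lemma. ∎

**Theorem 4.4.** *For all integers $B\ge2$, $k\ge0$ and $\ell\ge10$, there is a symmetric concave EDVWs-based splitting function with*
$$n=\ell+2k(B-1),\qquad q=(2B-1)^k2^\ell-2,\qquad(2B-1)^k\le\rho\le(\ell+1)(2B-1)^k,$$
*for which the number of auxiliary vertices in every gadget is at least*
$$\Big(\frac B2\Big)^k2^{\ell/2-1}\ \ge\ \frac{\sqrt{\rho q}}{2\cdot4^k\sqrt{\ell+1}}.\tag{12}$$

*Proof.* Take $\ell$ light vertices, of weights $1+2^{-i}$ for $1\le i\le\ell$. Their subset sums are distinct and less than $\ell+1$. For each $0\le j<k$, add a block of $2B-2$ vertices, each of weight $(\ell+1)(2B-1)^j$.

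Every subset sum has a unique expression $(\ell+1)\nu+t$, where $t$ is a sum of light weights and $\nu$ is an integer with $0\le\nu<(2B-1)^k$. The digits of $\nu$ in base $2B-1$ count the selected vertices in the blocks. This gives the value of $q$. The upper bound on $\rho$ follows from (1), and the lower bound follows by considering the points $(\ell+1)\nu+\gamma_{\min}$.

Let $Q^*$ be the set of points of $Q$ for which all digits of $\nu$ are even. It is symmetric about $\Gamma/2$. Perturb the values $t(\Gamma-t)$ on $Q^*$ slightly and symmetrically, so that those with $t\le\Gamma/2$ are linearly independent over the rationals. Let $g$ be the linear interpolant of these values, with $g(0)=g(\Gamma)=0$. Then $g$ is nonnegative, concave and symmetric, and all its breakpoints lie in $Q^*$.

Put $f(x)=-g(\gamma(x))$. We fix the blocks one at a time, starting with the heaviest. Giving a block the digit $c$ means setting its first $c$ variables to $1$ and the others to $0$. These assignments form a chain. For a string $\pi$ of digits, let $f_\pi$ be the corresponding restriction of $f$.

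Once an odd digit has been assigned, the remaining subset sums lie in an interval that contains no point of $Q^*$. The restriction is then affine. For every string $\pi$ of fewer than $k$ even digits, Lemma 4.3 therefore gives
$$\sum_{c\ \mathrm{even}}m(f_{\pi c})\le2m(f_\pi).$$
Iterating, we obtain
$$2^km(f)\ge\sum_\pi m(f_\pi),\tag{13}$$
where $\pi$ runs over the $B^k$ strings of $k$ even digits.

Each of these functions $f_\pi$ has $\ell$ variables, and its values include those of $-g$ at $2^\ell-2$ or more points of $Q^*$. Allowing for symmetry, at least $2^{\ell-1}-1$ of these values are rationally independent.

A quadratic in $V=\ell+m(f_\pi)$ variables has at most $1+V(V+1)/2\le(V+1)^2/2$ coefficients, and each of its values is a sum of coefficients. Hence $(V+1)^2\ge2^\ell-2$. For $\ell\ge10$, this gives
$$m(f_\pi)\ge2^{\ell/2}-\ell-2\ge2^{\ell/2-1}.$$
The lower bound now follows from (13) and Lemma 2.1(i). The inequality in (12) holds because $\sqrt{\rho q}\le\sqrt{\ell+1}\,(2B)^k2^{\ell/2}$. ∎

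Given $\varepsilon>0$, fix $B\ge4^{1/\varepsilon}$. Then $4^k\le\rho^\varepsilon$ and $n=O(\log q)$. This gives the last row of Table 1. On these instances, Theorem 3.4(i) is optimal up to $\rho^\varepsilon$ and a polylogarithmic factor in $q$, whatever the relative sizes of $k$ and $\ell$.

In particular, suppose that $n^{O(1)}\rho^aq^b$ auxiliary vertices always suffice. Taking $k=0$ and $\ell\to\infty$ forces $b\ge1/2$. Taking $\ell=10$ and $k\to\infty$, for arbitrarily large fixed $B$, forces $a+b\ge1$. Consequently
$$\rho^aq^b=\sqrt{\rho q}\;\rho^{a+b-1}(q/\rho)^{b-1/2}\ge\sqrt{\rho q}.$$
No other choice of exponents therefore improves Theorem 3.4(i), in any range of the parameters.

## 5 Sparsifying the reduction

A gadget is a *$(1+\epsilon)$-approximation* of $w$ if its splitting function $\hat w$ satisfies $w\le\hat w\le(1+\epsilon)w$. Building on Benson et al. (2020), Zhu and Segarra (2022a) obtain one with $O(\epsilon^{-1}\log\Gamma)$ auxiliary vertices, in the normalization $\gamma_{\min}=1$.

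Constructions of this type spend at least one auxiliary vertex on each breakpoint of a piecewise linear approximation. The natural rate for the number of breakpoints is $\epsilon^{-1/2}$ (Rote 1992; see also Veldt et al. 2021). Theorem 3.4(ii) takes the square root of this rate, which is a gain when $1/\epsilon$ is large compared with $n$ and $\rho$.

**Theorem 5.1.** *For $0<\epsilon\le1$, every concave EDVWs-based splitting function has a $(1+\epsilon)$-approximation with $n^{O(1)}\sqrt\rho\,\epsilon^{-1/4}$ auxiliary vertices. No bound of the form $(n\rho)^{O(1)}\epsilon^{-a}$ with $a<1/4$ holds in general.*

*Proof.* (i) *Upper bound.* We may assume that $g$ is not identically zero. Consider the intervals $[\tau,2\tau]$ with $\tau=\Gamma2^{-j}$ and $j\ge2$, together with their reflections about $\Gamma/2$. Every nonzero subset sum lies in $[\gamma_i,n\gamma_i]$ for some $i$, and $Q$ is symmetric about $\Gamma/2$. Hence $O(n\log n)$ of these intervals cover $Q$.

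On $[\tau,2\tau]$, concavity and $g(0)=g(\Gamma)=0$ imply that $g\ge g(\tau)/2$ and that the slopes of $g$ have absolute value at most $g(\tau)/\tau$. Let $M=\lceil2/\sqrt\epsilon\rceil$. Cut the interval into $O(M)$ pieces of length at most $\tau/M$, inside each of which the slope varies by at most $g(\tau)/(\tau M)$. On each piece, the chord differs from $g(t)$ by at most $g(\tau)/M^2\le\epsilon g(t)/2$. Treat the reflected intervals in the same way.

Let $\tilde g$ interpolate $g$ at $0$, at $\Gamma$, and at the endpoints of all the pieces. It is concave, has $O(\epsilon^{-1/2}n\log n)$ breakpoints, and satisfies $(1-\epsilon/2)g\le\tilde g\le g$ on $Q$. Since $(1+\epsilon)(1-\epsilon/2)\ge1$, it remains to apply Theorem 3.4(ii) to $(1+\epsilon)\tilde g$.

(ii) *Lower bound.* Let $n=2k$ and $M=2^k$. Take $k$ weights equal to $1$, together with the weights $1+2^{-i}$ for $1\le i\le k$. Then $\rho\le n+1$, and $Q$ contains the points $t_j=k+j/M$ for $0\le j<M$.

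For $\xi\in\{0,1\}^M$, start from the values $t(\Gamma-t)$ at the multiples of $1/M$ in $[0,\Gamma]$. Raise the value at $t_j$ by $\xi_j/(2M^2)$, and interpolate. All second differences remain negative, so the resulting function $g_\xi$ is concave. It is bounded by $n^2$.

Put $\epsilon=1/(8n^2M^2)$, and suppose that every $g_\xi$ has a $(1+\epsilon)$-approximation with at most $V$ vertices in total. Capping its edge weights at $2n^2$ changes no minimum cut. Now round the weights down to multiples of $1/(8M^2V^2)$. The resulting splitting function is within $1/(8M^2)$ of $g_\xi(\gamma(x))$, so the rounded graph determines $\xi$. Counting rounded graphs gives
$$(16n^2M^2V^2+1)^{V^2}\ge2^M.$$
Hence $V=\Omega(\sqrt{M/n})=\Omega(\epsilon^{-1/4}/n)$. Since $n$ and $\rho$ are $O(\log(1/\epsilon))$, the claim follows as $k\to\infty$. ∎

## 6 Conclusion

A concave EDVWs-based splitting function can be reduced exactly to a graph with $n^{O(1)}\sqrt{\rho q}$ auxiliary vertices and $q+n^{O(1)}\sqrt{\rho q}$ edges. The exponents in the vertex bound and the term $q$ in the edge bound are optimal. Three questions remain open.

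(i) How small can the polynomial factor in $n$ be made? Our use of general formulas for threshold functions makes it large, and a practical reduction would need a more direct construction.

(ii) For unrestricted weights, what is the worst-case number of auxiliary vertices as a function of $n$ alone? It lies between order $2^{n/2}$ and $2^n$, and Corollary 4.2 determines the exponent only for subexponential weight ratios.

(iii) Can the factor $\rho^\varepsilon$ between Theorems 3.4 and 4.4 be removed while keeping $n=O(\log q)$?
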